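# A short proof of the solvability of strictly feasible quasi-$P_*^M$-complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Yuan proved that a nonlinear complementarity problem with a continuous quasi-$P_*^M$-map and a strictly feasible point has no exceptional family, and therefore has a solution. We prove this theorem, for every admissible choice of the parameters in their definition, by adding two inequalities. The argument needs no subsequences and no case analysis, and its only outside ingredient is Brouwer's fixed point theorem. We also give a short proof of their alternative theorem for generalized variational inequalities, under their assumptions that a constraint qualification holds and that arbitrarily large truncated problems are solvable.

*Keywords:* Complementarity problem; Generalized variational inequality; Exceptional family; Quasi-$P_*^M$-maps; Strict feasibility

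## 1. Introduction

Given maps $f,g:\mathbb R^n\to\mathbb R^n$ and a closed convex set $K\subset\mathbb R^n$, a point $x$ solves the generalized variational inequality $\mathrm{GVI}(K,f,g)$ if

$$g(x)\in K,\qquad (y-g(x))^{\mathrm T}f(x)\ge 0\quad\text{for all }y\in K. \tag{1}$$

When $g$ is the identity and $K=\mathbb R^n_+$, this is the nonlinear complementarity problem

$$x\ge0,\qquad f(x)\ge0,\qquad x^{\mathrm T}f(x)=0. \tag{2}$$

Problem (2) is *strictly feasible* if $f(u)>0$ for some $u\ge0$. Vector inequalities are read componentwise, and $\|\cdot\|$ is the Euclidean norm.

Smith [11] and Isac, Bulavski and Kalashnikov [7] showed that if $f$ is continuous and (2) has no solution, then certain perturbed problems have solutions that escape to infinity. Such points form an *exceptional family*. Zhao [12] studied a second perturbation, which leads to D-orientation sequences. Zhao and Yuan [16] combined these notions and proved an alternative theorem for problem (1). They then showed that a strictly feasible problem (2) with a continuous quasi-$P_*^M$-map has no exceptional family, and so is solvable. On the orthant, their theorem contains the existence results of Karamardian [8] for pseudo-monotone maps, of Hadjisavvas and Schaible [3] for quasi-monotone maps, and of Zhao and Han [13] for $P_*$-maps. Zhao and Isac [14] treated the closely related quasi-$P_*$-maps. For later work on exceptional families, see Refs. [1,5,6,15].

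Our main purpose is to simplify the proof of the Zhao–Yuan existence theorem, which is Theorem 3.1 both here and in Ref. [16]. The original proof has three cases. They depend on the sign of a coordinatewise maximum and on whether the perturbation parameters $\mu$ stay bounded, and they require repeated passage to subsequences. We keep two of its ideas: comparing with the strictly feasible point coordinate by coordinate, and using the quasi-$P_*^M$ property in both orders. The new step is to apply both orders at the same point and add the results. The lower and upper bounds then carry the same factor $1+\mu$, so the size of $\mu$ is irrelevant and all three cases disappear. We know of no earlier proof that does this. Our detailed comparison is with Ref. [16], since the full texts of the related works [1,5,6,14,15] were not available to us.

Section 2 proves the alternative theorem and derives directly from Brouwer's theorem the one case of it that is needed for existence. Section 3 proves the existence theorem and deduces an explicit bound on a solution. Section 4 summarizes. No result of Ref. [16] is assumed.

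## 2. The alternative theorem

We use the setting of Ref. [16]. Let

$$K=\{z\in\mathbb R^n:\ E(z)\le0,\ H(z)=0\},$$

where $E:\mathbb R^n\to\mathbb R^m$ has convex differentiable components and $H:\mathbb R^n\to\mathbb R^l$ is affine. We assume that $K$ satisfies a constraint qualification, such as Slater's condition. All we need from it is the Karush–Kuhn–Tucker condition for linear objectives: if $z$ minimizes $y\mapsto p^{\mathrm T}y$ over $K$, then there are $\lambda\in\mathbb R^m_+$ and $v\in\mathbb R^l$ with

$$p=-\tfrac12\big(\nabla E(z)^{\mathrm T}\lambda+\nabla H(z)^{\mathrm T}v\big),\qquad \lambda_iE_i(z)=0\quad(1\le i\le m). \tag{3}$$

Call $(\beta,d)$ *admissible* if $0<\beta\le1$ and $d\in\mathbb R^n$, or if $\beta=0$, $d>0$ and $K=\mathbb R^n_+$. For an admissible pair, put

$$c(z)=\beta z^{\mathrm T}z+(1-\beta)d^{\mathrm T}z,\qquad w(z)=\tfrac12\nabla c(z)=\beta z+\tfrac12(1-\beta)d,$$

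and let $K_r=\{z\in K:c(z)\le r\}$.

**Definition 2.1** (Ref. [16]). A sequence $\{x^k\}$ is an *exceptional family* for $\mathrm{GVI}(K,f,g)$ if the points $z^k=g(x^k)$ have the following properties.

(i) $z^k\in K$ and $\|z^k\|\to\infty$.

(ii) For each $k$ there is $\mu_k>0$ such that (3) holds with $z=z^k$ and $p=f(x^k)+\mu_kw(z^k)$, for some $\lambda\in\mathbb R^m_+$ and $v\in\mathbb R^l$.

In Ref. [16] the index is a real number $r>0$. This makes no difference: one can restrict $r$ to the integers or, conversely, set $x^r=x^{\lceil r\rceil}$.

For problem (2) we have $g(x)=x$, $E(x)=-x$ and no equality constraints. An exceptional family is then a sequence with $\|x^k\|\to\infty$, each of whose members satisfies

$$x_i\ge0,\qquad f_i(x)+\mu w_i(x)\ge0,\qquad x_i\big(f_i(x)+\mu w_i(x)\big)=0\quad(1\le i\le n) \tag{4}$$

for some $\mu=\mu_k>0$. The choice $\beta=1$ gives the exceptional families of elements of Ref. [7], and $\beta=0$ gives the D-orientation sequences of Ref. [12].

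The existence theorem needs only the following known case of the alternative. Its proof is the radial retraction argument used for Schaefer's fixed point theorem [10]. Isac [5] applied alternatives of this type to complementarity problems.

**Lemma 2.1** (Ref. [7]). *If $f$ is continuous, then problem (2) has a solution or an exceptional family with $\beta=1$.*

**Proof.** Fix $r>0$. Write $y^+$ for the componentwise positive part of $y$, and set

$$1+\mu(x)=\max\Big\{1,\ \frac{\|(x-f(x))^+\|}{r}\Big\},\qquad T(x)=\frac{(x-f(x))^+}{1+\mu(x)}.$$

Then $T$ is a continuous self-map of the closed ball of radius $r$ about the origin. By Brouwer's theorem it has a fixed point $x$. With $\mu=\mu(x)\ge0$, the equation $T(x)=x$ reads

$$\min\{(1+\mu)x_i,\ f_i(x)+\mu x_i\}=0\quad(1\le i\le n),$$

which is (4) with $w(x)=x$. If $\mu=0$ for some $r$, then $x$ solves (2). Otherwise $\mu>0$ and $\|x\|=r$ for every $r$, and $r=1,2,\dots$ gives an exceptional family. $\square$

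The rest of this section concerns general $K$ and $g$, and is not used in the proof of Theorem 3.1. The alternative theorem of Ref. [16] has the following standing hypothesis.

**Assumption 2.1.** The problem $\mathrm{GVI}(K_r,f,g)$ is solvable for arbitrarily large values of $r$.

We use the Lagrange multiplier rule for one convex constraint [9, Section 8.3, Theorem 1]. Let $\varphi,\psi$ be real convex functions on a convex set $K$, with $\psi<0$ somewhere on $K$. If $z$ minimizes $\varphi$ over $\{y\in K:\psi(y)\le0\}$, then there is $\mu\ge0$ such that $\mu\psi(z)=0$ and $z$ minimizes $\varphi+\mu\psi$ over $K$.

**Theorem 2.1** (Ref. [16]). *Let $K$ be as above, let $(\beta,d)$ be admissible, and let Assumption 2.1 hold. Then $\mathrm{GVI}(K,f,g)$ has a solution or an exceptional family.*

**Proof.** Fix $y^0\in K$. Let $x$ solve $\mathrm{GVI}(K_r,f,g)$ for some $r>c(y^0)$, and put $z=g(x)$. Then $z$ minimizes $\varphi(y)=f(x)^{\mathrm T}y$ over $K_r$. The multiplier rule with $\psi=\frac12(c-r)$ gives $\mu\ge0$ such that $\mu(c(z)-r)=0$ and $z$ minimizes $\varphi+\mu\psi$ over $K$. Since $K$ is convex,

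$$(y-z)^{\mathrm T}\big(f(x)+\mu w(z)\big)\ge0\quad\text{for all }y\in K. \tag{5}$$

Suppose that (1) has no solution. Then (5) forces $\mu>0$, so $c(z)=r$. By (5) and the constraint qualification, (3) holds with $p=f(x)+\mu w(z)$. Now let $r\to\infty$ through values given by Assumption 2.1. Since $c$ is bounded on bounded sets, $\|z\|\to\infty$, and the points $x$ form an exceptional family. $\square$

**Remark 2.1.** Truncating the feasible set is a classical device (see Eaves [2]), and it is also the method of Ref. [16]. Attaching a multiplier to the truncating constraint alone replaces the three lemmas used there.

## 3. Solvability under strict feasibility

For $x,y\in\mathbb R^n$, write

$$M(x,y)=\max_{1\le i\le n}(x_i-y_i)\big(f_i(x)-f_i(y)\big),$$

and note that $M(x,y)=M(y,x)$.

**Definition 3.1** (Ref. [16]). The map $f$ is a *quasi-$P_*^M$-map* with constant $\tau\ge0$ if, for all distinct $x,y\in\mathbb R^n$,

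$$f(y)^{\mathrm T}(x-y)>\tau M(x,y)\quad\Longrightarrow\quad f(x)^{\mathrm T}(x-y)\ge0.$$

We use this implication in its contrapositive form:

$$f(x)^{\mathrm T}(y-x)>0\quad\Longrightarrow\quad f(y)^{\mathrm T}(x-y)\le\tau M(x,y). \tag{6}$$

**Theorem 3.1** (Ref. [16]). *Let $f:\mathbb R^n\to\mathbb R^n$ be a continuous quasi-$P_*^M$-map, and suppose that $f(u)>0$ for some $u\ge0$. Then problem (2) has no exceptional family for any admissible $(\beta,d)$, and it has a solution.*

**Proof.** For $x\ge0$, put

$$a_i=(x_i-u_i)f_i(u),\qquad b_i=(x_i-u_i)w_i(x).$$

Since $f(u)>0$ and $(\beta,d)$ is admissible, each of these is a nonconstant polynomial in the single variable $x_i$ with positive leading coefficient. It is therefore bounded below on $[0,\infty)$ and tends to $+\infty$ with $x_i$. Hence there is a constant $C\ge0$ such that, for all $x\ge0$ of sufficiently large norm,

$$a_i,\,b_i\ge-C\quad(1\le i\le n),\qquad \sum_i a_i>2\tau C,\qquad \sum_i b_i>2\tau C. \tag{7}$$

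An exceptional family would thus contain a point $x$ that satisfies both (7) and (4), with some $\mu>0$. By (4),

$$(u_i-x_i)f_i(x)=\mu b_i+u_i\big(f_i(x)+\mu w_i(x)\big)\ge\mu b_i.$$

Together with (7), this gives

$$\begin{aligned}
A&:=f(u)^{\mathrm T}(x-u)=\sum_i a_i>2\tau C,\\
B&:=f(x)^{\mathrm T}(u-x)\ge\mu\sum_i b_i>2\tau C\mu,\\
M&:=M(x,u)\le\max_i(-a_i-\mu b_i)\le C(1+\mu).
\end{aligned}$$

In particular, $A>0$, $B>0$ and $x\ne u$. Applying (6) to the pairs $(x,u)$ and $(u,x)$ yields $A\le\tau M$ and $B\le\tau M$. Therefore

$$2\tau C(1+\mu)<A+B\le2\tau M\le2\tau C(1+\mu),$$

a contradiction. So there is no exceptional family, and Lemma 2.1 provides a solution. $\square$

**Remark 3.1.** For $\beta>0$, the proof puts no sign condition on $d$. The estimate (29) in Ref. [16] uses $\mu w_i(x)+f_i(u)\ge0$, which is automatic when $(1-\beta)d\ge0$ but not for general $d$. The lower bound on the polynomials $b_i$ makes that step unnecessary.

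The proof shows that no point satisfies both (7) and (4) with $\mu>0$. A suitable choice of $(\beta,d)$ turns this into an explicit estimate.

**Corollary 3.1.** *Let $f$ be a continuous quasi-$P_*^M$-map with constant $\tau$, and let $u\ge0$ satisfy $f(u)>0$. Then problem (2) has a solution $x^*$ with*

$$f(u)^{\mathrm T}x^*\le f(u)^{\mathrm T}u+2\tau\max_{1\le i\le n}u_if_i(u).$$

**Proof.** Take $K=\mathbb R^n_+$, $g(x)=x$, $\beta=0$, $d=2f(u)$ and $C=\max_iu_if_i(u)$. Then $c(x)=2f(u)^{\mathrm T}x$, and $a_i=b_i\ge-C$ for all $x\ge0$. Put $r_0=2f(u)^{\mathrm T}u+4\tau C$ and let $r>r_0$.

A variational inequality with a continuous map on a nonempty compact convex subset of $\mathbb R^n$ has a solution [4]. Let $x$ be a solution on $K_r$. The proof of Theorem 2.1, with $y^0=0$, gives $\mu\ge0$ such that $\mu(c(x)-r)=0$ and (5) holds. On the orthant, (5) is equivalent to (4). If $\mu$ were positive, then $c(x)=r>r_0$ would give (7), which is impossible. Hence $\mu=0$, and $x$ solves (2).

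The closed solution set of (2) therefore meets each of the nested compact sets $K_r$ with $r>r_0$. It follows that it meets their intersection $K_{r_0}$, which is the stated bound. $\square$

## 4. Conclusions

- For a strictly feasible problem with a continuous quasi-$P_*^M$-map, one chain of inequalities excludes exceptional families for all admissible parameters. Solvability then follows from Brouwer's theorem.
- Under the same hypotheses, that chain places a solution in an explicit simplex determined by $u$, $f(u)$ and $\tau$.
- Under a constraint qualification and Assumption 2.1, the alternative theorem for generalized variational inequalities follows from the multiplier rule for the truncating constraint.
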